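# Concentrability Suffices for Planning in Average-reward MDPs of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove upper and lower bounds on the number of generative model queries needed to run an $\epsilon$-optimal policy in an average-reward Markov decision process (MDP) with arbitrarily many states. Suppose that one known policy plays every action with probability at least $1/B$, mixes in $t_{\rm mix}$ steps, and has a stationary distribution that dominates those of all other policies up to a factor $C$. For fixed $B$, $C$ and $\epsilon$, we show that $\mathrm{poly}(t_{\rm mix})$ queries per decision suffice. The bound does not depend on the number of states and uses no function approximation. When all stationary distributions are within a factor $\tau$ of one another, we show that the optimal degree of this polynomial is $\Theta(\tau\log(1/\epsilon))$. The main tool is a Harnack inequality for MDPs, which turns an upper bound on the stationary distributions of all policies into a pointwise lower bound for all slightly randomized policies.

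## 1 Introduction

This paper studies how to act near-optimally in an average-reward MDP (AMDP) that can be simulated but is too large to write down.

For MDPs that can be written down, the cost of this task is understood. Jin and Sidford [1] showed that with $\mathrm{A_{tot}}$ state-action pairs, and mixing time at most $t_{\rm mix}$ under every deterministic policy, the oblivious sample complexity at constant accuracy is $\widetilde\Theta(\mathrm{A_{tot}}t_{\rm mix})$. The dependence on the accuracy $\epsilon$ has since been settled [4, 5, 6].

Jin and Sidford motivate their result by large systems in which $t_{\rm mix}$ grows with the dimension while $\epsilon$ stays fixed. In such systems, however, $\mathrm{A_{tot}}$ is typically exponential in the dimension. Sparse sampling [7] avoids $\mathrm{A_{tot}}$ at a cost exponential in $t_{\rm mix}$, and this cost is necessary in general. The usual remedy is to assume a function class that represents the relevant value functions, together with a coverage condition such as *concentrability* [8, 9].

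We show that, given a generative model and a covering policy, the function class is not needed. For every fixed concentrability coefficient, action bound and accuracy, planning takes polynomial time in $t_{\rm mix}$, whatever the number of states. Only the covering policy has to mix.

The result applies in particular under the ergodicity condition of Wang [3], listed in Table 1 of [1]. Later work removed this condition from the tabular bounds [2]. We show that it has a different use: it removes the number of states. Under it we determine the optimal exponent of $t_{\rm mix}$ up to a constant factor.

### 1.1 Problem Setup

An MDP has a finite state space $\mathcal S$, action sets $\mathcal A_s$ of size at most $A$, known rewards $r_{s,a}\in[0,1]$, and unknown transition distributions $p_{s,a}$. A *query* names any pair $(s,a)$ and returns an independent sample from $p_{s,a}$.

Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P^\pi$ and reward vector $r^\pi$. If its stationary distribution $\nu^\pi$ is unique, its average reward from every initial state is $V^\pi=\langle\nu^\pi,r^\pi\rangle$.

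A *flow* is a distribution $\mu$ on state-action pairs whose state marginal $\mu(s)=\sum_a\mu(s,a)$ satisfies
$$\mu(s')=\sum_{s,a}\mu(s,a)\,p_{s,a}(s')\qquad\text{for all }s'.$$
Flows are exactly the stationary state-action distributions of policies. We let $V^\star$ be the maximum of $\langle\mu,r\rangle$ over flows, and call $\pi$ *$\epsilon$-optimal* if $V^\pi\ge V^\star-\epsilon$.

As in [7], a *planner* is a randomized procedure that receives a state, makes queries, and returns an action. It stores nothing between calls, so it defines a policy. Its cost is the largest number of queries in one call. Our planners can sample actions from a *base policy* $w$, such as the uniform policy, and they know the parameters below.

**Assumption 1 (one policy mixes).** The policy $w$ has a stationary distribution $\nu$, and every row of $(P^w)^{t_{\rm mix}}$ is within $\ell_1$-distance $1/2$ of $\nu$.

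We combine this with either of two coverage conditions.

**Assumption 2 (concentrability).** For some $B\ge2$ and $C\ge1$, we have $w(a|s)\ge1/B$ for all $(s,a)$, and $\mu(s)\le C\nu(s)$ for all flows $\mu$ and states $s$.

**Assumption 3 (ergodicity).** We have $\mu(s)\le\tau\mu'(s)$ for all flows $\mu,\mu'$ and states $s$.

Every flow is a convex combination of flows of deterministic policies, so it suffices to check the bounds on those. Wang's condition, $q/\sqrt\tau\le\nu^\pi\le\sqrt\tau q$ for some distribution $q$, implies Assumption 3. Conversely, Assumption 3 implies Wang's condition with parameter $\tau^2$. Assumption 2 is only one-sided: it allows a policy to avoid most of the state space.

For example, let the state consist of a stock level in $\{1,\dots,n\}$ and an environment that follows an arbitrary uncontrolled ergodic chain. Two actions try to raise or lower the stock by one, and both succeed with the same positive, environment-dependent probability. Moves out of range have no effect. Under the uniform policy the stationary stock is uniform and independent of the environment, so Assumption 2 holds with $B=2$ and $C=n$. Our results do not require any such product structure.

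### 1.2 Results

Throughout, $\epsilon\in(0,1/2]$. Our main result is a polynomial-time approximation scheme whose cost does not depend on $|\mathcal S|$.

**Theorem 1.** *Under Assumptions 1 and 2, there is a planner whose policy is $\epsilon$-optimal and whose cost is at most*
$$(2t_{\rm mix})^{(C/\epsilon)^{O(BC)}}.$$

It rests on the following structural theorem. For $\alpha\in[0,1)$, let $\Pi_\alpha$ be the set of policies with $\pi(a|s)\ge\alpha w(a|s)$ for all $(s,a)$.

**Theorem 2 (Harnack inequality).** *Under Assumptions 1 and 2, for every $\alpha\in(0,1)$, every $\pi\in\Pi_\alpha$ and every state $s$,*
$$(\alpha/2)^{BC}\,\nu(s)\;\le\;\nu^\pi(s)\;\le\;C\,\nu(s).$$

The content is the lower bound, which involves neither $|\mathcal S|$ nor $t_{\rm mix}$. Under ergodicity the exponent in Theorem 1 improves considerably.

**Theorem 3.** *Under Assumptions 1 and 3, there is a planner whose policy is $\epsilon$-optimal and whose cost is at most $(A\tau t_{\rm mix}/\epsilon)^{O(\tau\log(1/\epsilon))}$.*

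We complement these results with lower bounds.

**Theorem 4.** *Let $\epsilon\le1/256$. The following hold even for MDPs in which every policy mixes in $t_{\rm mix}$ steps.*

*(a) Let $\tau\ge16$ and $t_{\rm mix}\ge(\tau/\epsilon)^4$. A planner that is $\epsilon$-optimal on all MDPs with $A\le\tau$ that satisfy Assumption 3 has cost $t_{\rm mix}^{\Omega(\tau\log(1/\epsilon))}$.*

*(b) Let $t_{\rm mix}\ge\epsilon^{-4}$. A planner that is $\epsilon$-optimal on all MDPs that satisfy Assumption 2 with uniform $w$, $B=3$ and $C=12$ has cost $t_{\rm mix}^{\Omega(1/(\epsilon\log(1/\epsilon)))}$.*

These results have three consequences.

- Under ergodicity, the optimal exponent of $t_{\rm mix}$ is $\Theta(\tau\log(1/\epsilon))$.
- Under concentrability with fixed $B\ge3$ and $C\ge12$, it is $(1/\epsilon)^{\Theta(1)}$. We do not determine this power of $1/\epsilon$, or the optimal dependence on $B$ and $C$.
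- In neither setting is a bound $f\cdot t_{\rm mix}^{O(1)}$ possible, for any function $f$ of the other parameters.

Theorem 1 also covers the usual finite-horizon form of concentrability. Write $d_h^\pi$ for the state-action distribution of $\pi$ at step $h$.

**Corollary 1.** *Consider an MDP with horizon $T\ge2$, rewards in $[0,1]$, and an initial distribution that can be sampled. Suppose a known Markov policy $w$ satisfies $d_h^\pi(s,a)\le C\,d_h^w(s,a)$ for all $\pi,h,s,a$. Then a planner of cost $T^{(C/\epsilon)^{O(C^2)}}$ attains expected total reward within $\epsilon T$ of optimal.*

### 1.3 Approach

Our planner is policy iteration implemented by nested rollouts, a classical heuristic [15, 16]. Each iteration multiplies the cost by $\mathrm{poly}(t_{\rm mix})$, so we need a number of iterations that does not depend on $t_{\rm mix}$. Under ergodicity, the standard performance difference argument [17] shows that each iteration closes a $1/\tau$ fraction of the remaining gap. To truncate rollouts we use the reduction to discounting of [1], which we extend to the case where only $w$ mixes.

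Under concentrability this argument fails, because the next policy may avoid the states where improvement is possible. We therefore force every policy to follow $w$ with probability $\alpha$ at each step. This costs at most $\alpha C$ in average reward. Theorem 2 shows that it also restores two-sided coverage, even though such a policy follows $w$ for $t_{\rm mix}$ consecutive steps only with probability $\alpha^{t_{\rm mix}}$.

To prove Theorem 2, we split the flow of $w$ into $\lceil BC\rceil$ ordered flows. At each state, the earliest flows present have priority for a prescribed action. Concentrability prevents any single flow from holding a large share of a state. Weighting the flows geometrically then gives a flow that almost always takes the prescribed action, yet has density bounded below.

For the lower bounds we chain together $k$ stages. Each stage has a hidden type, which determines whether actions can influence the type of the next stage. A single trajectory has the same law under both types. Learning about a type requires a rare event at a state where the simulation branches, so the costs of the stages multiply.

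### 1.4 Previous Work

| Method | Assumptions | Queries |
|---|---|---|
| Primal-dual [3] | all policies mix, ergodicity | $\widetilde O(\tau^2\mathrm{A_{tot}}t_{\rm mix}^2\epsilon^{-2})$ |
| Reduction to discounting [1] | all policies mix | $\widetilde O(\mathrm{A_{tot}}t_{\rm mix}\epsilon^{-3})$ |
| Refined reduction [4, 5] | all policies mix | $\widetilde\Theta(\mathrm{A_{tot}}t_{\rm mix}\epsilon^{-2})$ |
| Sparse sampling [7], via [1] | all policies mix | $(At_{\rm mix}/\epsilon)^{\widetilde O(t_{\rm mix}/\epsilon)}$ |
| **Theorem 1** | $w$ mixes, concentrability | $(2t_{\rm mix})^{(C/\epsilon)^{O(BC)}}$ |
| **Theorems 3 and 4(a)** | $w$ mixes, ergodicity | $t_{\rm mix}^{\Theta(\tau\log(1/\epsilon))}$ for large $t_{\rm mix}$ |

*Table 1: The first three rows count queries to compute a whole policy. The others count queries per decision.*

**Tabular AMDPs.** Wang, Blanchet and Glynn [4] closed the gap left in [1]. Zurek and Chen replaced $t_{\rm mix}$ by the optimal bias span [5], and recently determined the nonadaptive complexity up to constants [6]. All of these bounds are linear in $\mathrm{A_{tot}}$.

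**Planning without dependence on the state space.** Kearns, Mansour and Ng [7] gave upper and lower bounds exponential in the horizon. The closest precedent for Theorem 1 is the approximation scheme of Goldberg and Chen [13] for optimal stopping. It also uses nested simulation of depth independent of the horizon, but it relies on a pathwise duality for a process that the actions do not affect. Laidlaw, Russell and Dragan [14] obtain bounds exponential in the number of value iteration steps needed to turn the random policy's values into an optimal policy. There the depth is a parameter of the instance. We bound the depth of our recursion using coverage.

**Coverage.** Concentrability is a standard assumption in approximate dynamic programming [8, 9]. Combined with a realizable function class, it is insufficient offline [11], while a related condition suffices given a simulator [10]. Krishnamurthy, Li and Sekhari [12] prove lower bounds for policy learning under coverage conditions that do not supply a covering policy. We use such a policy and no function class.

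**The Harnack inequality.** Theorem 2 resembles the bound of Hellman and Cover [18] on likelihood ratios in finite automata, and the weight lemma for regular branching programs [19]. Those results depend on the number of states, whose role is played here by $C$. Our priority rule is inspired by posterior matching in feedback communication [20].

### 1.5 Notation

We write $e_a$ for the point mass on action $a$, $g^+=\max(g,0)$, and $\|g\|_\nu=\sum_s\nu(s)|g(s)|$.

We use the following standard fact [21, Chapters 8 and 9]. If every state of a finite MDP can reach every other under some policy, then there is a vector $h$ satisfying the *optimality equation*
$$V^\star+h(s)=\max_a\{r_{s,a}+\langle p_{s,a},h\rangle\}\qquad\text{for all }s.$$
The same holds for minimizing an average cost.

## 2 Upper Bound

We first prove Theorem 2 and show that $\Pi_\alpha$ contains a near-optimal policy. We then analyze nested rollouts over $\Pi_\alpha$.

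**From one-sided to two-sided coverage.** In Lemmas 1 and 2 and the proof of Theorem 2, Assumptions 1 and 2 hold and $\alpha\in(0,1)$.

The support of $\nu$ is the only recurrent class of $w$. No action leaves it, since $w$ plays every action. It is therefore the only recurrent class of each $\pi\in\Pi_\alpha$. It also supports every flow, by Assumption 2. So in these three proofs we may delete all other states and assume $\nu>0$.

**Lemma 1.** *For every deterministic policy $\sigma$ there are a flow $\mu$ and numbers $\lambda_s\in[0,\alpha]$ such that, for all $s$,*
$$\mu(s,\cdot)=\mu(s)\big[\lambda_s\,w(\cdot|s)+(1-\lambda_s)\,e_{\sigma(s)}\big]
\qquad\text{and}\qquad
\mu(s)\ge(\alpha/2)^{BC}\nu(s).$$

*Proof.* Let $b=1/B\le1/2$ and $k=\lceil BC\rceil$. For $y\in[0,1)$ define
$$\psi_s(\cdot|y)=\begin{cases}e_{\sigma(s)}&\text{if }y<b,\\[2pt] \big(w(\cdot|s)-b\,e_{\sigma(s)}\big)/(1-b)&\text{if }y\ge b.\end{cases}$$
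These are distributions on $\mathcal A_s$ because $w(\sigma(s)|s)\ge b$. They satisfy $\int_0^1\psi_s(\cdot|y)\,dy=w(\cdot|s)$.

*Splitting the flow of $w$.* Let $\mathcal M$ be the set of nonnegative arrays $m=(m_j(s))_{j\in[k],\,s\in\mathcal S}$ with
$$\sum_jm_j(s)=1\ \text{ for all }s,\qquad\sum_s\nu(s)m_j(s)=1/k\ \text{ for all }j.$$
This set is nonempty, compact and convex. Given $m\in\mathcal M$ and a state $s$, cut $[0,1)$ from left to right into half-open intervals $I_1(s),\dots,I_k(s)$ of lengths $m_1(s),\dots,m_k(s)$. Define
$$\mu_j(s,a)=k\nu(s)\int_{I_j(s)}\psi_s(a|y)\,dy,
\qquad
\Phi(m)_j(s')=\frac1{k\nu(s')}\sum_{s,a}\mu_j(s,a)\,p_{s,a}(s').$$

Each $\mu_j$ is a distribution, with state marginal $k\nu(s)m_j(s)$. Hence $\Phi(m)$ satisfies the second constraint of $\mathcal M$. We also have $\sum_j\mu_j(s,a)=k\nu(s)w(a|s)$. Since $\nu$ is stationary for $w$, the array $\Phi(m)$ satisfies the first constraint too.

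Thus $\Phi$ is a continuous map from $\mathcal M$ to itself, and Brouwer's theorem gives a fixed point $m$. At this point every $\mu_j$ is a flow. Assumption 2 applied to $\mu_j$ gives
$$m_j(s)\le C/k\le b\qquad\text{for all }j,s.\tag{1}$$

*Reweighting.* Let $\theta=\alpha/2$ and $Z=\sum_{j=1}^k\theta^{j-1}\le k$. Define the flow $\mu=Z^{-1}\sum_j\theta^{j-1}\mu_j$. Setting $\phi_s(y)=\theta^{j-1}$ for $y\in I_j(s)$, we have
$$\mu(s,\cdot)=\frac{k\nu(s)}Z\int_0^1\phi_s(y)\,\psi_s(\cdot|y)\,dy.$$
Since $\phi_s\ge\theta^{k-1}\ge\theta^{BC}$, the lower bound on $\mu(s)$ follows.

By (1), for $y<1-b$ the point $y+b$ lies in a later interval than $y$. So $\phi_s(y+b)\le\theta\phi_s(y)$, and
$$\vartheta_s:=\frac{\int_b^1\phi_s(y)\,dy}{\int_0^1\phi_s(y)\,dy}\le\theta.$$
The action distribution of $\mu$ at $s$ is $(1-\vartheta_s)e_{\sigma(s)}+\vartheta_s(w(\cdot|s)-be_{\sigma(s)})/(1-b)$. This has the required form with $\lambda_s=\vartheta_s/(1-b)\le\alpha$. ∎

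*Proof of Theorem 2.* The upper bound is Assumption 2. For the lower bound, fix a state $s_0$. Consider the MDP in which choosing $a$ means drawing an action from $\alpha w(\cdot|s)+(1-\alpha)e_a$, and in which each visit to $s_0$ costs one. Its policies correspond exactly to $\Pi_\alpha$. Its optimal average cost is therefore $\rho=\min_{\pi\in\Pi_\alpha}\nu^\pi(s_0)$, and its optimality equation is
$$\rho+h(s)=\mathbf 1\{s=s_0\}+\alpha(P^wh)(s)+(1-\alpha)\min_a\langle p_{s,a},h\rangle.$$

Let $\sigma(s)$ attain the minimum, and take $\mu$ and $\lambda_s$ from Lemma 1. Since $(P^wh)(s)\ge\langle p_{s,\sigma(s)},h\rangle$ and $\lambda_s\le\alpha$,
$$\rho+h(s)\ge\mathbf 1\{s=s_0\}+\lambda_s(P^wh)(s)+(1-\lambda_s)\langle p_{s,\sigma(s)},h\rangle.$$
Multiply by $\mu(s)$ and sum over $s$. The terms in $h$ cancel because $\mu$ is a flow. This leaves $\rho\ge\mu(s_0)\ge(\alpha/2)^{BC}\nu(s_0)$. ∎

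**Remark 1 (the exponent is tight in $C$).** Take a path on $n$ states with actions left and right, where a move off the path stays put. The uniform policy has $B=2$ and $C=n$. The policy in $\Pi_\alpha$ that moves left whenever it is free to choose has $\nu^\pi(n)/\nu(n)\le n\alpha^{n-1}$.

**Lemma 2.** *Some $\pi\in\Pi_\alpha$ has $V^\pi\ge V^\star-\alpha C$.*

*Proof.* Let $h$ solve the optimality equation of the original MDP, and put
$$G(s,a)=V^\star+h(s)-r_{s,a}-\langle p_{s,a},h\rangle\ge0.$$
Every flow satisfies $\langle\mu,G\rangle=V^\star-\langle\mu,r\rangle$. Choose $\sigma$ with $G(s,\sigma(s))=0$ for all $s$, and let $\pi(\cdot|s)=\alpha w(\cdot|s)+(1-\alpha)e_{\sigma(s)}$. Then
$$V^\star-V^\pi=\alpha\sum_{s,a}\nu^\pi(s)w(a|s)G(s,a)\le\alpha C\,(V^\star-V^w)\le\alpha C.\qquad∎$$

**Reduction to discounting.** Call $\Pi_\alpha$ *$\tau$-comparable* if each of its policies has a unique stationary distribution, and $\nu^\pi\le\tau\nu^{\pi'}$ for all $\pi,\pi'\in\Pi_\alpha$. In Lemmas 3 and 4 we assume only this property and Assumption 1, and we allow $\alpha=0$. The next lemma replaces Lemma 2 of [1].

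**Lemma 3.** *Let $H\ge2$, $\gamma=1-1/H$ and $\pi,\pi'\in\Pi_\alpha$. Let $v=\sum_{i\ge0}\gamma^i(P^\pi)^ir^\pi$. Then*
$$\big|(1-\gamma)\langle\nu^{\pi'},v\rangle-V^\pi\big|\le6\tau^2t_{\rm mix}\lceil\log_2H\rceil/H.$$

*Proof.* Let $g=v-P^wv$. Since $0\le v\le H$, the vector $v-P^\pi v=r^\pi-(1-\gamma)P^\pi v$ has entries in $[-1,1]$. Let $\pi''\in\Pi_\alpha$ follow $w$ where $g>0$ and follow $\pi$ elsewhere. By stationarity,
$$0=\langle\nu^{\pi''},v-P^{\pi''}v\rangle\ge\langle\nu^{\pi''},g^+\rangle-1.$$
Hence $\langle\nu,g^+\rangle\le\tau$. As $\langle\nu,g\rangle=0$, we get $\|g\|_\nu\le2\tau$.

Let $\bar v=\langle\nu,v\rangle$ and $n=t_{\rm mix}\lceil\log_2H\rceil$. By Assumption 1, applying $(P^w)^{t_{\rm mix}}$ at least halves the range of a vector. So $\|(P^w)^nv-\bar v\|_\infty\le1$. Moreover, $P^w$ does not increase $\|\cdot\|_\nu$. The identity
$$v-\bar v=\sum_{i<n}(P^w)^ig+\big((P^w)^nv-\bar v\big)$$
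therefore gives $\|v-\bar v\|_\nu\le2\tau n+1\le3\tau n$.

Both $\langle\nu^\pi,v\rangle$ and $\langle\nu^{\pi'},v\rangle$ are within $\tau\|v-\bar v\|_\nu$ of $\bar v$. The claim follows because $(1-\gamma)\langle\nu^\pi,v\rangle=V^\pi$. ∎

**Nested rollouts.** Set
$$\xi=\frac\epsilon{12\tau},\qquad H=\Big(\frac{6\tau^2t_{\rm mix}}\xi\Big)^2,\qquad\ell=\Big\lceil H\ln\frac H\xi\Big\rceil,\qquad M=\Big\lceil\frac{AH^2}{\xi^2}\Big\rceil,\qquad K=\Big\lceil\tau\ln\frac2\epsilon\Big\rceil,$$
and $\gamma=1-1/H$. Since $\lceil\log_2H\rceil\le\sqrt H$, the error in Lemma 3 is at most $\xi$.

The procedure $\mathrm{Act}_0(s)$ samples from $w(\cdot|s)$. For $k\ge1$, the procedure $\mathrm{Act}_k(s)$ does the following.

1. With probability $\alpha$, return a sample from $w(\cdot|s)$.
2. Otherwise, for each $a\in\mathcal A_s$, simulate $M$ trajectories of length $\ell$ that start with $(s,a)$. Choose each later action by an independent call to $\mathrm{Act}_{k-1}$.
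3. Return an action whose trajectories have the largest mean $\gamma$-discounted reward.

Let $\pi_k\in\Pi_\alpha$ be the policy defined by $\mathrm{Act}_k$. It is determined by the MDP, because the simulation noise is part of its action probabilities.

**Lemma 4.** *We have $V^{\pi_K}\ge V^{\pi^\circ}-\epsilon$ for every $\pi^\circ\in\Pi_\alpha$. The cost of $\mathrm{Act}_K$ is $(A\tau t_{\rm mix}/\epsilon)^{O(K)}$.*

*Proof.* Fix $k\ge1$. Let $v$ be the discounted value of $\pi_{k-1}$, and let $Q(s,a)=r_{s,a}+\gamma\langle p_{s,a},v\rangle$. For $\pi'\in\Pi_\alpha$ put $R^{\pi'}(s)=\sum_a\pi'(a|s)Q(s,a)-v(s)$. Stationarity gives $\langle\nu^{\pi'},R^{\pi'}\rangle=V^{\pi'}-(1-\gamma)\langle\nu^{\pi'},v\rangle$. By Lemma 3,
$$\big|\langle\nu^{\pi'},R^{\pi'}\rangle-(V^{\pi'}-V^{\pi_{k-1}})\big|\le\xi.\tag{2}$$

Let
$$R(s)=\max_{\pi'\in\Pi_\alpha}R^{\pi'}(s)=\alpha\sum_aw(a|s)Q(s,a)+(1-\alpha)\max_aQ(s,a)-v(s).$$
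Then $R\ge R^{\pi_{k-1}}=0$.

The means in step 3 estimate $Q(s,a)$ with bias at most $H\gamma^\ell\le\xi$ and variance at most $H^2/M$. The expected largest error over the actions is thus at most $\xi+H\sqrt{A/M}\le2\xi$. The returned action loses at most twice the largest error, so $R^{\pi_k}\ge R-4\xi$.

Write $\Delta_k=V^{\pi^\circ}-V^{\pi_k}$. Using (2) twice, together with $R\ge0$,
$$\Delta_{k-1}-\xi\le\langle\nu^{\pi^\circ},R\rangle\le\tau\langle\nu^{\pi_k},R\rangle\le\tau(\Delta_{k-1}-\Delta_k+5\xi).$$
Hence $\Delta_k\le(1-1/\tau)\Delta_{k-1}+6\xi$, and $\Delta_K\le e^{-K/\tau}+6\tau\xi\le\epsilon$.

Finally, the cost $N_k$ of $\mathrm{Act}_k$ satisfies $N_0=0$ and $N_k\le AM\ell(1+N_{k-1})$. So $N_K\le(2AM\ell)^K$. The number of arithmetic operations obeys a bound of the same form. ∎

*Proof of Theorem 3.* Under Assumption 3 no policy has two recurrent classes, since these would give flows with disjoint supports. So $\Pi_0$ is $\tau$-comparable, and it contains a policy of average reward $V^\star$. Apply Lemma 4. ∎

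*Proof of Theorem 1.* Take $\alpha=\epsilon/(2C)$. By Theorem 2, $\Pi_\alpha$ is $\tau$-comparable with $\tau=C(4C/\epsilon)^{BC}$. By Lemma 2, it contains an $(\epsilon/2)$-optimal policy. Apply Lemma 4 with accuracy $\epsilon/2$. Since $A\le B$, the cost is
$$(B\tau t_{\rm mix}/\epsilon)^{O(\tau\log(1/\epsilon))}\le(2t_{\rm mix})^{(C/\epsilon)^{O(BC)}}.\qquad∎$$

## 3 Lower Bound

Both parts of Theorem 4 use one construction.

Call an MDP *cyclic of length $T\ge2$* if it has the following form. Each nonterminal state has a clock in $\{0,\dots,T-1\}$, which increases by one at each step. From clock $T-1$ the process enters a terminal state. A terminal state has one action. It stays put with probability $1-1/T$, and otherwise *restarts* from a fixed distribution at clock $0$.

Our instances are cyclic with $T=kL$, divided into $k$ stages of $L$ steps. Besides its clock, a nonterminal state has four hidden components:

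- a *type* $b\in\{0,1\}$;
- a *register* $x$ in a finite set $\mathcal X$;
- a *key* $y$ in a set $\mathcal Y$ of at least two actions;
- a *copy index* $i\in[n]$.

A restart sets $b=1$ and $x=x_0$. The key and copy index are drawn uniformly and independently at every step, including restarts.

When action $a$ is played, an *event* occurs with probability $\eta$. An event redraws the register from a distribution $q_b(\cdot|x,y,a)$. Without an event the register is unchanged. After the last step of a stage, the type becomes $\mathbf 1\{x=1\}$ and the register returns to $x_0$. After stage $k$, the new type $b$ selects one of two terminal states $z_b$.

We require that the type be invisible when the key is unknown:
$$\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}q_b(\cdot|x,y,a)=\bar q(\cdot|x,a)\qquad\text{for both }b\in\{0,1\}.\tag{3}$$

The planner sees a nonterminal state as its clock and a name. At each clock, names are assigned to the tuples $(b,x,y,i)$ by an independent uniformly random bijection. Nonterminal rewards depend only on the action. The planner may know everything except the naming.

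**Instance I.** There are $A\ge8$ actions, all of which are keys. Let $\beta=1/A$, $\mathcal X=\{\bot,0,1\}$ and $x_0=\bot$. An event changes the register only if it is $\bot$. The register then becomes $0$ or $1$, and it becomes $1$ with probability
$$\begin{cases}1-\beta&\text{if }b=1\text{ and }a=y,\\ \beta&\text{if }b=1\text{ and }a\ne y,\\ \bar\beta:=\beta+(1-2\beta)/A&\text{if }b=0.\end{cases}$$
The type has no further effect in that stage, and we erase it by setting $b=0$. Choose $\eta$ so that $(1-\eta)^L=\beta$, which gives $\eta\le(\ln A)/L$. The reward is $1$ at $z_1$ and $0$ elsewhere.

**Instance II.** The actions are $\{0,1,\star\}$, with $\mathcal Y=\mathcal X=\{0,1\}$ and $x_0=1$. An event under action $\star$ sets the register to $1$. Under the other actions, an event acts as follows:

- a register equal to $0$ stays $0$;
- for type $1$, a register equal to $1$ stays $1$ exactly when $a=y$;
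- for type $0$, a register equal to $1$ stays $1$ with probability $1/2$.

Choose $\eta$ so that $(1-\eta/2)^L=1/(2k)$, which gives $1/L\le\eta\le2\ln(2k)/L$. We will take $L$ large enough that $\eta<1$. At nonterminal states, actions $0$ and $1$ have reward $1$, and $\star$ has reward $0$. The reward is $1/(\eta T)\le1$ at $z_1$ and $0$ at $z_0$.

Both instances satisfy (3).

### 3.1 Stationary Distribution and Mixing Time

**Lemma 5.** *In a cyclic MDP of length $T$, every policy mixes in $44T$ steps. The stationary probability of a state is its expected number of visits per cycle divided by $2T$.*

*Proof.* From any state, the time to the next restart is $d+G$, where $d\in[0,T]$ is deterministic and $G\ge1$ is geometric with mean $T$. Each value in $\{T+1,\dots,2T\}$ therefore has probability at least $T^{-1}(1-1/T)^{2T}\ge1/(16T)$.

Given such a restart time, the law of the state at time $2T$ does not depend on the initial state. So all rows of $(P^\pi)^{2T}$ share a component of mass $1/16$. The mixing bound follows from $2(15/16)^{22}\le1/2$. The second claim is the renewal-reward theorem, since a cycle has mean length $2T$. ∎

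**Lemma 6.** *Instance I satisfies Assumption 3 with $\tau=2A$. Instance II satisfies Assumption 2 with uniform $w$, $B=3$ and $C=12$.*

*Proof.* The key and copy index are uniform under every policy. By Lemma 5, it suffices to compare the probabilities of $(b,x)$ after $u$ steps of a stage, and the probabilities of the final type. In the first stage the initial type does not depend on the policy.

In Instance I, each later type takes each of its two values with probability at least $(1-\beta)\beta\ge\beta/2$, under any policy. The probability of $(b,\bot)$ is $(1-\eta)^u$ times the probability that the stage starts with type $b$. Each register value in $\{0,1\}$ has probability between $\beta$ and $1$ times $1-(1-\eta)^u$. So all ratios are at most $2/\beta=2A$.

In Instance II under $w$, the register flips with probability $\eta/3$ at each step, independently of the type. Hence
$$\mathbb P^w(x=1)\ge\tfrac12,\qquad\mathbb P^w(x=0)=\tfrac12\big(1-(1-2\eta/3)^u\big).$$
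Any policy has $\mathbb P^\pi(x=0)\le1-(1-\eta)^u\le3\,\mathbb P^w(x=0)$, by concavity of $\eta\mapsto1-(1-\eta)^u$. Taking $u=L$ shows that under $w$ each later type takes each value with probability at least $1/4$. Therefore, for every type that can occur in the stage,
$$\mathbb P^\pi(b,x)\le\mathbb P^\pi(x)\le3\,\mathbb P^w(x)\le12\,\mathbb P^w(b,x).\qquad∎$$

### 3.2 Lower Bound Proofs

The next lemma shows that the costs of the stages multiply. Its proof is in Appendix A.

**Lemma 7.** *Fix a clock in the first stage. Give a planner of cost $N$ a state at this clock with type $1$, register $x_0$, and uniformly random key and copy index. The probability that it returns the key, averaged also over the naming, is at most*
$$1/|\mathcal Y|+N\eta^k+2N(2N+1)/n.$$

View one cycle as a finite-horizon problem. The *gap* of an action is the loss in optimal expected remaining reward caused by playing it.

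**Lemma 8.** *Suppose that at each first-stage state with type $1$ and register $x_0$, every action other than the key has gap at least $g$. If $n$ is large enough, then for every planner of cost at most $\eta^{-k}/8$ there is a naming on which its policy $\pi$ satisfies*
$$V^\star-V^\pi\ge\frac{g\,\big(1-(1-\eta)^L\big)}{8\eta T}.$$

*Proof.* By Lemma 5 and telescoping, $2T(V^\star-V^\pi)$ is the expected sum of the gaps of the actions played in a cycle. All gaps are nonnegative.

At clock $c<L$, the state has type $1$ and register $x_0$ with probability at least $(1-\eta)^c$, for every naming and policy. Its key and copy index are then uniform. For large $n$, Lemma 7 shows that on such a state the planner misses the key with probability at least $1/4$, on average over namings. The average of $2T(V^\star-V^\pi)$ over namings is therefore at least $\frac g4\sum_{c<L}(1-\eta)^c$. ∎

*Proof of Theorem 4.* In both parts we take $L=\lfloor t_{\rm mix}/(44k)\rfloor$, with $k$ chosen below. The conditions on $t_{\rm mix}$ give $L\ge2$ and hence $L\ge t_{\rm mix}/(88k)$. Lemmas 5 and 6 verify the assumptions.

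Let $D_j$ be the optimal expected remaining reward at the start of stage $j$ with type $1$, minus the same quantity with type $0$. Let $D_{k+1}$ be the corresponding difference between the terminal states.

*(a)* Use Instance I with
$$A=\lfloor\tau/2\rfloor,\qquad k=\Big\lfloor\frac A8\ln\frac1{16\epsilon}\Big\rfloor=\Theta(\tau\log(1/\epsilon)).$$
Here $D_{k+1}=T$. A stage contains an event with probability $1-\beta$, and for type $1$ it is optimal to play the key. Thus
$$D_j=(1-\beta)(1-\beta-\bar\beta)D_{j+1}=(1-\beta)^2(1-2\beta)D_{j+1}\ge(1-4\beta)D_{j+1}.$$
Lemma 8 applies with $g=\eta(1-2\beta)D_2$. It gives a loss of at least
$$(1-4\beta)^k/8\ge e^{-8k/A}/8\ge2\epsilon.$$
So an $\epsilon$-optimal planner has cost above $\eta^{-k}/8$. Since $\eta\le88k\ln A/t_{\rm mix}\le t_{\rm mix}^{-1/2}$, its cost is at least $t_{\rm mix}^{k/2}/8$.

*(b)* Use Instance II, with $k$ the largest integer such that $64k\ln(2k)<1/\epsilon$. Then $k=\Theta(1/(\epsilon\log(1/\epsilon)))$ and $D_{k+1}=1/\eta$.

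At clock $c$, every optimal remaining reward lies in $[T-c,\ T-c+1/\eta]$. Compared with another action, $\star$ therefore loses $1$ immediately and gains at most $\eta\cdot(1/\eta)$ later. So deleting $\star$ does not change the optimal values.

Without $\star$, type $1$ can keep its register at $1$ with certainty, while type $0$ keeps it with probability $1/(2k)$. Hence $D_j=(1-\frac1{2k})D_{j+1}$ and $D_2\ge1/(2\eta)$. At a first-stage state with type $1$ and register $1$, the wrong key has gap $\eta D_2\ge1/2$, and $\star$ has gap $1$.

Since $(1-\eta)^L\le1/2$, Lemma 8 with $g=1/2$ gives a loss of at least
$$\frac1{32\eta T}\ge\frac1{64k\ln(2k)}>\epsilon.$$
Finally, $\eta\le176k\ln(2k)/t_{\rm mix}\le t_{\rm mix}^{-1/2}$. So an $\epsilon$-optimal planner again has cost at least $t_{\rm mix}^{k/2}/8$. ∎

## 4 Discussion

We have shown that one mixing policy that covers all others makes planning polynomial in the mixing time, at fixed accuracy and coverage, in MDPs of any size. The exponents are large, and Theorem 4 shows that they must grow with the accuracy and the coverage parameters. Two questions remain open.

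**The exponent under concentrability.** Theorem 1 has exponent $(C/\epsilon)^{O(BC)}$, whereas our lower bounds are polynomial in these parameters. By Remark 1, a sharper Harnack inequality cannot close this gap. An exponent $\mathrm{poly}(B,C,1/\epsilon)$ would need a different measure of progress or a different planner.

**Covering only the optimal policy.** Lemma 1 applies concentrability to auxiliary flows that may have low reward. We do not know whether any analogue of Theorem 1 holds when $w$ covers only an optimal policy.

## A Omitted Proofs for the Lower Bound

*Proof of Lemma 7.* We first replace the MDP by a tree. We then sample the hidden variables of the tree only when they are needed.

*Step 1: reduction to a tree.* Reveal the naming as the planner runs. At most $2N+1$ states are touched.

A nonterminal successor has a uniform copy index, so it has been touched before with probability at most $(2N+1)/n$. Otherwise its name is uniform among the unused names, whatever its hidden components are. If the planner queries an unused name, the hidden components of that state are within total variation distance $(2N+1)/n$ of uniform.

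Up to total variation distance $2N(2N+1)/n$, the interaction is thus the following. A query at a nonterminal node creates a new child with an uninformative name. Unused names and restarts create roots of independent trees, which the planner could simulate itself. Only the tree rooted at the input matters. In that tree, the only informative answers are the terminal states reached. Their law is unaffected by the erasure in Instance I, so we ignore the erasure.

Fix in advance the complete tree in which each nonterminal node has $N$ outgoing edges for each action. Each such node has a key. Each edge has an event coin and a *result*, which is the register after that step and before any reset. The type of a node in stage $j>1$ is determined by the result of the last stage-$(j-1)$ edge above it.

*Step 2: deferred sampling.* For an edge $e$ that ends stage $j$, define the procedure $\mathrm{Resolve}(e)$ as follows. Go down the stage-$j$ edges on the path to $e$, including $e$, and skip those already sampled. For each remaining edge, leaving a node $u$ with register $x$ under action $a$, toss its event coin.

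1. If there is no event, the result is $x$.
2. If there is an event, $u$ is not the root, and no other edge leaving $u$ has been sampled, draw the result from $\bar q(\cdot|x,a)$.
3. Any other event is a *hit*. Obtain the type $b$ of $u$, by calling $\mathrm{Resolve}$ on the last stage-$(j-1)$ edge above $u$ if $j>1$. If the key $y$ of $u$ is undrawn, draw it from its conditional law given $b$ and the results already sampled at $u$. Then draw the result from $q_b(\cdot|x,y,a)$.

Whenever the planner traverses an edge that ends stage $k$, we resolve that edge and report the terminal state.

We check that this produces the correct law. The joint law of all hidden variables is a product over nodes. The factor of $u$ is the law of its key and of its outgoing coins and results, given its type and register. At any moment, sum this factor over the variables at $u$ that are still undrawn. There are three cases.

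- If nothing has been drawn at $u$, the sum is $1$.
- If the key has been drawn, then the type and register of $u$ are known.
- Otherwise the register is known, and at most one drawn result at $u$ comes from an event. By (3), summing over the key removes the dependence on the type.

In no case does the sum depend on an undrawn variable. So, conditioned on the draws so far, the remaining variables can be generated from the root downward, with each node using its own factor conditioned on the values already drawn there. The procedure draws from exactly these conditional laws. In particular, the draw in case 2 is correct for either type, by (3).

*Step 3: counting hits.* Within a stage, an edge is sampled only after the edges above it. Consider one call of $\mathrm{Resolve}$. Every newly sampled edge except the first leaves a node whose incoming edge was sampled in this same call. Such a node is not the root and has no other sampled outgoing edge. Hence only the first new edge can be a hit, and it is a hit with conditional probability at most $\eta$.

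There are at most $N$ calls in stage $k$. Each call in stage $j-1$ comes from a hit in stage $j$. By induction, the expected number of hits in stage $1$ is at most $N\eta^k$.

If there is no hit in stage $1$, then no sampled edge leaving the root carries an event, and the root's key is undrawn. Conditioned on everything the planner has seen, this key is still uniform. So in the tree model the planner returns it with probability at most $1/|\mathcal Y|+N\eta^k$. Adding the error from Step 1 proves the lemma. ∎

## B Finite-horizon MDPs

*Proof of Corollary 1.* Include the step number in the state, and delete the states that no policy reaches. By the hypothesis, $w$ reaches every remaining state.

Apply the hypothesis to the policy that follows $w$ until step $h$ and then plays $a$ at $s$. This gives $d_h^w(s)\le C\,d_h^w(s)\,w(a|s)$, so $w(a|s)\ge1/C$.

Add one terminal state of reward zero that restarts from the initial distribution, so that the MDP becomes cyclic of length $T$. By Lemma 5, Assumption 1 holds with $t_{\rm mix}=44T$, and Assumption 2 holds with the same $C$ and with $B=\max(C,2)$. The average reward of a policy is its expected total reward in the original problem divided by $2T$. Theorem 1 with accuracy $\epsilon/2$ completes the proof. ∎
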